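# Low-Degree Thresholds for Random Tensor Rings and Quadratic Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li, Li and Zhang showed how to recover smoothed symmetric matrices $Q_1,\dots,Q_d\in\mathbb R^{r\times r}$ in polynomial time when $d\gtrsim r^2$. Their input is either the traces of all products of two or three of the matrices (*tensor ring decomposition*) or samples $(g^\top Q_ag)_{a\le d}$ with $g$ Gaussian. We ask how far these guarantees can be improved for Gaussian random matrices, and we answer this for low-degree polynomial estimators of the invariants $\operatorname{Tr}(Q_1\cdots Q_L)$.

For tensor ring decomposition the threshold is $d=r^{4/3}$. If $d\le r^{4/3-\varepsilon}$, polynomials of degree up to $r^{\delta(\varepsilon)}$ have vanishing correlation with $\operatorname{Tr}(Q_1Q_2Q_3Q_4)$. This holds for noiseless input, which almost surely determines the matrices up to rotation once $d\ge3r$. If $d\ge r^{4/3+\varepsilon}$, a constant-degree polynomial estimates this trace with vanishing error.

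For samples, with $d=r^\gamma$, $0<\gamma<2$ and $4/\gamma\notin\mathbb Z$, the low-degree sample complexity of estimating $\operatorname{Tr}(Q_1\cdots Q_m)$ is $r^{2+o(1)}(r/\sqrt d)^m$, where $m=\lceil4/\gamma\rceil$.

## 1 Introduction

A quadratic transformation of a Gaussian is among the simplest generative models with a hidden layer. A seed $g\sim\mathcal N(0,\mathrm{Id}_r)$ is mapped to $z=(g^\top Q_1g,\dots,g^\top Q_dg)$, and the learner sees only $z$. The symmetric matrices $Q_a$ can at best be identified up to the *gauge symmetry* $Q_a\mapsto UQ_aU^\top$, $U\in O(r)$.

Chen, Li, Li and Zhang [CLLZ23] gave a polynomial-time learner for smoothed instances with $r=\widetilde O(\sqrt d)$. It estimates the second and third cumulants, which are multiples of
$$S_{ab}=\operatorname{Tr}(Q_aQ_b),\qquad T_{abc}=\operatorname{Tr}(Q_aQ_bQ_c),$$
and recovers the matrices from $(S,T)$.

**Tensor ring decomposition.** Their recovery step needs the $Q_a$ to span all symmetric matrices, which forces $d\gtrsim r^2$. But $T$ has about $d^3/6$ entries and there are only about $dr^2/2$ unknowns, so counting suggests that $d\approx r$ should suffice.

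> *How many matrices does efficient tensor ring decomposition need?*

**Higher moments.** A learner is free to use moments of higher order, at the price of more samples.

> *How many samples does an efficient learner need when $d\ll r^2$?*

The lower bound in [CLLZ23] concerns worst-case instances with $d=1$ and addresses neither question.

### 1.1 Our Contributions

We study both questions for Gaussian $Q_a$ in the low-degree polynomial model [SW22]. Gaussian instances belong to the smoothed model, so our lower bounds also constrain what can be hoped for there. Because of the gauge symmetry, we take as targets the invariants
$$x_L=\operatorname{Tr}(Q_1Q_2\cdots Q_L),$$
normalized to have variance $1+o(1)$. When $d=r^{\Omega(1)}$, even recovering the matrices to relative error $1/2$ gives constant correlation with $x_L$ for a suitable constant $L$ (Proposition 6.1).

**The threshold for tensor ring decomposition.** Our first result places the threshold strictly between $r$ and $r^2$.

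**Theorem 1.1** (Informal, see Corollary 7.2 and Theorems 8.1 and 9.1). *Let $Q_1,\dots,Q_d$ be Gaussian and let $(S,T)$ be given exactly. Fix $\varepsilon>0$ and $L\ge4$.*

1. *If $d\le r^{4/3-\varepsilon}$, every polynomial in $(S,T)$ of degree at most $r^\delta$ has correlation at most $r^{-\delta}$ with $x_L$, where $\delta=\delta(\varepsilon)>0$.*
2. *If $d\ge r^{4/3+\varepsilon}$, an explicit constant-degree polynomial in $T$ estimates $x_L$ with mean squared error $r^{-\Omega(1)}$.*
3. *If $d\ge3r$, then $(S,T)$ almost surely determines the matrices up to gauge symmetry.*

So for $3r\le d\le r^{4/3-\varepsilon}$, the target is a function of the input, but it is nearly orthogonal to every low-degree polynomial of the input. More generally, with exact moments up to any fixed order $k\ge3$, the threshold for estimating $x_L$ with $L>k$ even is $d=r^{4/k}$.

**The threshold for learning from samples.** Our second result covers all low-degree polynomials of the samples, whether or not they work through moments.

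**Theorem 1.2** (Informal, see Corollaries 7.2 and 8.2). *Let $Q_1,\dots,Q_d$ be Gaussian with $d=\lceil r^\gamma\rceil$, where $\gamma\in(0,2)$ is fixed and $4/\gamma\notin\mathbb Z$. Put*
$$m=\lceil4/\gamma\rceil,\qquad n^*=r^2\,(r/\sqrt d)^m .$$
*With $n\le r^{-\varepsilon}n^*$ samples, polynomials of degree at most $r^{\delta(\gamma,\varepsilon)}$ have vanishing correlation with $x_m$, even if they are also given all moments of order below $m$ exactly. With $n\ge r^\varepsilon n^*$ samples, a constant-degree polynomial estimates $x_m$ with vanishing error.*

The first three regimes are as follows.

| Output dimension | $m$ | Threshold $n^*$ |
|---|---|---|
| $r^{4/3}\ll d\ll r^2$ | 3 | $r^5/d^{3/2}$ |
| $r\ll d\ll r^{4/3}$ | 4 | $r^6/d^2$ |
| $r^{4/5}\ll d\ll r$ | 5 | $r^7/d^{5/2}$ |

The exponent is discontinuous in $\gamma$. As $d$ decreases through $r^{4/3}$, the threshold jumps from $r^3$ to $r^{10/3}$.

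**Scope.** The lower bounds are unconditional statements about polynomials. For general algorithms they are evidence of hardness, and such evidence has known exceptions (e.g. [JV26]). Our polynomial-time estimators output traces. We do not show how to round these to matrices.

## 2 Generative Model and Estimation Problems

**Definition 2.1** (Gaussian networks). A *Gaussian network* consists of independent, centered, symmetric Gaussian matrices $Q_1,\dots,Q_d\in\mathbb R^{r\times r}$ with
$$\mathbb E[(Q_a)_{ij}(Q_a)_{i'j'}]=\tfrac1r(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}).\tag{1}$$
Its *samples* are $z_s=(g_s^\top Q_ag_s)_{a\in[d]}$ for independent $g_1,\dots,g_n\sim\mathcal N(0,\mathrm{Id}_r)$.

We call $a\in[d]$ a *letter*. For a word $w=a_1\cdots a_j$, we write $Q_w=Q_{a_1}\cdots Q_{a_j}$ and call $\operatorname{Tr}Q_w$ a *trace of length $j$*. Moments of $z$ of order at most $k$ are polynomials of degree at most $k$ in the traces of length at most $k$.

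The smoothing in [CLLZ23] adds a scaled symmetric matrix with independent standard Gaussian entries on and above the diagonal. The matrix $\sqrt r\,Q_a$ is the sum of such a matrix and an independent diagonal matrix. Up to scale, a Gaussian network is therefore a smoothed network with a random diagonal base.

**Definition 2.2** (Correlation). For an estimator $f$, let
$$\operatorname{Corr}(f,x_L)=|\mathbb E[fx_L]|\big/(\mathbb Ef^2)^{1/2}.$$

For fixed $L\ge3$, (1) gives $\mathbb Ex_L=0$ and $\mathbb Ex_L^2=1+O(1/r)$. Correlation $o(1)$ thus implies mean squared error at least $1-o(1)$, which the zero estimator achieves. Throughout, $r\to\infty$, the parameters $k,m,L,\varepsilon,\gamma$ are fixed, and $d\ge L$.

## 3 Technical Overview

**The exponent $4/3$.** Think of $T_{abc}$ as a triangle with sides labelled $a,b,c$. By (1), averaging over a letter shared by two triangles glues them along that side. Contracting copies of $T$ along a triangulated $L$-gon should therefore approximate $x_L$.

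Each additional triangle costs a factor $1/r$ in signal. It also adds $3/2$ interior edges, and averaging over an edge reduces the noise by a factor $\sqrt d$. The net gain per triangle is $d^{3/4}/r$. If we use empirical cumulants of order $m$ in place of $T$, the gain per $m$-gon is
$$\frac{d^{m/4}}r\cdot\min\Big(1,\sqrt{n/r^m}\Big).$$
Both thresholds occur where this gain first exceeds $1$.

**Lower bound.** We construct a function $h$ of the hidden variables that has small norm and has the same inner product as $x_L$ with every low-degree polynomial of the data. We look for $h$ among the Wick-ordered polynomials of the data, which leads to a linear system. We remove the normalizing factor from its generating function and absorb the short cycles formed by the samples into the exact traces. In a suitably weighted norm, the system is then within $1/2$ of the identity, so we can bound its solution without computing it.

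**Upper bound.** We contract cumulant tensors along a long cylinder. Each fluctuation cuts the cylinder into pieces, and each extra piece costs a factor $r^{-\varepsilon}$.

**Identifiability.** A Jacobian calculation shows that $3r-1$ matrices leave finitely many solutions. One further matrix eliminates all the spurious ones.

## 4 Related Work

**Tensor rings.** The algorithm of [CLLZ23] and the later algebraic algorithm of [CCZ25] work when the dimension is at least of order $r^2$. We know of no earlier average-case lower bound for the two problems above. The last step of Theorem 9.1 uses a rigidity statement whose robust form is central to [CLLZ23].

**Low-degree estimation.** The framework is due to Schramm and Wein [SW22]. The closest result is Wein's theorem [Wei23] on recovering the largest component of a random order-3 tensor in dimension $d$. Its low-degree threshold is rank $d^{3/2}$, in line with the algorithms of [MSS16]. Our threshold agrees numerically if one takes the rank to be $r^2$. That theorem does not apply here, because $T$ is a sum of $r^3$ dependent rank-one terms built from about $r^2/2$ vectors, with a continuous gauge group. Carpentier and Verzelen [CV26] found a similar ceiling in the exponent for clustering Gaussian mixtures.

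**Techniques.** The dual certificate strategy comes from [Wei23, SW25]. Nearly orthogonal families of invariant polynomials appear in [KMW24, CGGV25]. The expansion in surfaces is classical [BIPZ78], and our inversion resembles the skeleton expansions of field theory [DM64]. Tensor network estimators appear in [MW19, Wei23], and the roots-of-unity formula for cumulants is Good's [Goo75]. The seminorm in Section 6 is modelled on Haagerup's Cauchy–Schwarz inequality (see [Pis03]).

## 5 Technical Preliminaries

For a polynomial $F$ in centered jointly Gaussian variables, ${:}F{:}$ denotes its Wick ordering, applied monomial by monomial.

**Fact 5.1** (Wick's theorem [Jan97]). *A monomial equals the sum, over partial pairings of its factors, of the product of the paired covariances times the Wick product of the unpaired factors. The expectation of a product of monomials, some of them Wick-ordered, is the sum of the products of covariances over all perfect pairings with no pair inside a Wick-ordered monomial.*

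Pairing the $g$'s in a product of quadratic forms $g^\top Q_ag$ links the forms into cycles, and each cycle contributes a trace. Exactly $2^{j-1}(j-1)!$ pairings link $j$ forms into a single cycle. Their sum is the order-$j$ cumulant of $z$ given $Q$.

We draw a trace as a polygon whose sides carry matrices and whose corners carry indices in $[r]$. Pairing two matrices by (1) glues two sides in one of two directions, identifies their letters, and contributes a factor $1/r$.

**Fact 5.2** (Euler's formula). *Suppose $P$ polygons are glued along $J$ pairs of sides into a connected closed surface. Then their corners fall into $\chi-P+J$ classes, where $\chi\le2$, with equality only for the sphere.*

Dually, a *ribbon graph* is a graph with a cyclic order at each vertex and a gluing direction on each edge. A connected ribbon graph with $P$ vertices and $J$ edges has at most $J-P+2$ faces, with equality only if it is embedded in the sphere.

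## 6 From Parameters to Traces

We first show that a lower bound for $x_L$ bears on even coarse parameter recovery.

**Proposition 6.1.** *Let $L\ge4$ be even, with $d^L/r^4\to\infty$. Suppose an algorithm, given samples or all traces up to some length, outputs symmetric matrices satisfying*
$$\min_{U\in O(r)}\sum_a\|UQ_aU^\top-\widehat Q_a\|_F^2\le dr/4$$
*with probability at least $2/3$. Then polynomial additional time yields a randomized estimator with correlation $\Omega(1)$ with $x_L$.*

*Proof.* For tuples $A,B$ of symmetric matrices, let $M(A,B)=\frac1d\sum_aA_a\otimes B_a$. Since $L$ is even, its Schatten $L$-norm satisfies
$$\|M(A,B)\|_L^L=\operatorname*{avg}_{w\in[d]^L}\operatorname{Tr}A_w\operatorname{Tr}B_w.\tag{2}$$
Put $N(A)=\|M(A,A)\|_L^{1/2}$. Cauchy–Schwarz in (2) gives $\|M(A,B)\|_L\le N(A)N(B)$, so $N$ is a gauge-invariant seminorm.

If some letter occurs exactly once in $w$, then $\mathbb E(\operatorname{Tr}Q_w)^2=O(1)$. The remaining words form an $O(d^{-L/2})$ fraction and have $\mathbb E(\operatorname{Tr}Q_w)^2=O(r^2)$. Hence words with a repeated letter contribute $o(1)$ to $\mathbb EN(Q)^{2L}$, which equals $1+o(1)$.

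Replace $\widehat Q$ by its Euclidean projection onto the convex set $\{N^{2L}\le10\}$. This can be computed to sufficient accuracy in polynomial time. With probability at least $1/2$, the algorithm succeeds, $Q$ lies in this set, and $\sum_a\|Q_a\|_F^2=(1+o(1))dr$. On that event the projection does not increase the error, so
$$\sum_a\langle\widehat Q_a,UQ_aU^\top\rangle\ge dr/3.$$
Testing on the unit vector $\operatorname{vec}(U)/\sqrt r$ shows that $M(\widehat Q,Q)$ has an eigenvalue at least $1/3$.

Since (2) is always nonnegative, its expectation for $(\widehat Q,Q)$ is at least $3^{-L}/2$. Words with a repeated letter contribute $o(1)$ by Cauchy–Schwarz. So for a uniformly random word $w$ with distinct letters,
$$\mathbb E[\operatorname{Tr}\widehat Q_w\operatorname{Tr}Q_w]\ge3^{-L}/2-o(1),\qquad\mathbb E(\operatorname{Tr}\widehat Q_w)^2\le11.$$
Permuting the letters at random before running the algorithm turns this into an estimator for $x_L$. ∎

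## 7 The Low-Degree Lower Bound

**Theorem 7.1.** *For every $k\ge2$ and $\varepsilon>0$ there is $\delta>0$ such that the following holds for every fixed $L\ge3$ and all large $r$. Consider a Gaussian network with*
$$d\le r^{4/k-\varepsilon},\qquad0\le n\le r^{2-\varepsilon}(r/\sqrt d)^{k+1}.$$
*Every polynomial $f$ of degree at most $r^\delta$ in the $n$ samples and all traces of length at most $k$ satisfies*
$$\operatorname{Corr}(f,x_L)\le r^{1-\delta}d^{-L/4}.$$

**Corollary 7.2.** *In each of the following cases there is $\delta>0$ such that, for large $r$, all polynomials $f$ of degree at most $r^\delta$ in the input have $\operatorname{Corr}(f,x_L)\le r^{-\delta}$.*

1. *The input is all traces of length at most $k$, with $d\le r^{4/k-\varepsilon}$ and $L>k\ge3$.*
2. *In the setting of Theorem 1.2, the input is $n\le r^{-\varepsilon}n^*$ samples and all traces of length below $m$, and $L\ge m$.*

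*Proof.* In case 1, take $n=0$. Decreasing $\varepsilon$ and adding unused matrices, we may assume $d\ge r^{4/(k+1)}$. In case 2, take $k=m-1$, use $4/m<\gamma<4/(m-1)$, and decrease $\varepsilon$ if necessary. In both cases $d^{L/4}\ge r$. ∎

**Section overview.** Section 7.1 expands a generating function in diagrams, and Section 7.2 bounds each diagram. Section 7.3 sums these bounds into an operator inequality. Section 7.4 builds the certificate.

### 7.1 Diagram Expansion

Let $\mathcal H_j\subset(\mathbb R^d)^{\otimes j}$ be the space of tensors invariant under rotating and reversing their indices. Put
$$\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_k\oplus\mathbb R^{n\times d}.$$
We collect the input in a vector $X\in\mathcal H$ with entries $\operatorname{Tr}Q_w/\sqrt{2|w|}$ and $z_{s,a}/\sqrt{2r}$.

For $\lambda\in\mathcal H$, let $t$ denote its last component, and write $Q(t_s)=\sum_at_{s,a}Q_a$. Define
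$$G(\lambda)=\exp\Big(\langle\lambda,X\rangle-\sum_{s=1}^n\sum_{j=1}^k\frac{2^{j-1}}{j\,(2r)^{j/2}}\operatorname{Tr}Q(t_s)^j\Big),\qquad Z(\lambda)=\mathbb EG(\lambda).\tag{3}$$
All series are formal power series. Wick ordering always refers to the entries of the $Q_a$ and the $g_s$.

We expand $\mathbb E[{:}\exp\langle y,X\rangle{:}\;G(\lambda)]$ by Fact 5.1. Call each factor $\langle y,X\rangle$ a *test source* and each factor $\langle\lambda,X\rangle$ a *data source*. Each source selects a component of $X$, either a trace of some length or a sample.

First pair the $g$'s. This links the sample sources into polygons, with one side per source and one sample index per polygon. By the exponential formula, the sample polygons that have at most $k$ sides and only data sources contribute the exponential of the double sum in (3). They therefore cancel.

Next pair the matrices. A *diagram* $\Gamma$ records $b$ labelled test sources, $v$ labelled data sources, their components, both pairings, and the gluing directions. It obeys two rules.

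* **(R1)** No pair, of matrices or of $g$'s, has both its members in test sources.
* **(R2)** A sample polygon with only data sources has at least $k+1$ sides.

The value of $\Gamma$ has the form $\langle\lambda^{\otimes v},K_\Gamma y^{\otimes b}\rangle$ for a linear map $K_\Gamma:\mathcal H^{\otimes b}\to\mathcal H^{\otimes v}$. Suppose $\Gamma$ is connected, with $P$ polygons and Euler characteristic $\chi$. By Fact 5.2, $K_\Gamma$ is the product of $r^{\chi-P}$, the normalizing constants of the sources, and the $0/1$ tensor that identifies letters across glued sides and sample indices within polygons.

Call $\Gamma$ *leading* if $b=v=1$, $\chi=2$, and no two data sides are glued together. There are two kinds.

* Two trace $j$-gons are glued into a sphere. This can be done in $2j$ ways, each with coefficient $1/(2j)$.
* Two sample sources form a $2$-gon, whose sides are glued into a sphere. This can be done in two ways, each with coefficient $r/(2r)$.

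So the leading diagrams sum to $\langle y,\lambda\rangle$. The exponential formula now gives
$$\mathbb E\big[{:}\exp\langle y,X\rangle{:}\;G(\lambda)\big]=Z(\lambda)\exp\big(\langle y,\lambda\rangle+R(y,\lambda)\big),\tag{4}$$
where
$$R(y,\lambda)=\sum_\Gamma\frac{\langle\lambda^{\otimes v},K_\Gamma y^{\otimes b}\rangle}{b!\,v!}$$
is a sum over connected non-leading diagrams with $b\ge1$. By (R1), these also have $v\ge1$.

### 7.2 Bounding One Diagram

Set
$$\theta=r^{-\varepsilon/(3k+3)},\qquad\Lambda=d/\theta^2,\qquad\tau=\Lambda^{1/4}/\sqrt r,\qquad w_j=\theta r\Lambda^{-j/4}.$$
The hypotheses imply $\varepsilon\le2$ and $\Lambda\le r^{4/k}\theta^{3k+1}$. Together with the bound on $n$, this gives
$$r^{-1}\le\theta^2,\qquad w_j\ge1\ \ (j\le k),\qquad\tau\le\theta,\qquad r^{-1}\sqrt n\,\tau^{k+1}\le\theta^{k+1}.\tag{5}$$
Let $W$ act on $\mathcal H$ as $w_j$ on $\mathcal H_j$ and as the identity on the sample component. For $K:\mathcal H^{\otimes b}\to\mathcal H^{\otimes v}$, write
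$$\|K\|_W=\|W^{\otimes v}K(W^{-1})^{\otimes b}\|_{\mathrm{op}}.$$

**Lemma 7.3.** *Every diagram in $R$ satisfies $\|K_\Gamma\|_W\le\theta^{(b+v)/3}$.*

*Proof.* Let $\sigma$ be the number of glued pairs of two data sides. The $0/1$ tensor of $\Gamma$ is a tensor product of the following maps:

* for each test side, an identity onto the data side glued to it;
* for each pair of data sides, a vector of norm $\sqrt d$;
* for each sample polygon with only data sources, a vector of norm $\sqrt n$;
* for each other sample polygon, a partial isometry on sample indices, since by (R1) it has sources of both kinds.

Every test side is glued to a data side, so $2\sigma$ is the number of data sides minus the number of test sides. Write $d^{\sigma/2}=\theta^\sigma\Lambda^{\sigma/2}$, and distribute $\Lambda^{\sigma/2}$ by charging $\Lambda^{1/4}$ to each data side and $\Lambda^{-1/4}$ to each test side. Also charge $r^{-1}$ to each polygon. Then $\|K_\Gamma\|_W$ is at most $r^\chi\theta^\sigma$ times the product of the following weights.

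| Polygon | Weight |
|---|---|
| data trace of length $j$ | $r^{-1}\Lambda^{j/4}w_j=\theta$ |
| test trace of length $j$ | $r^{-1}\Lambda^{-j/4}w_j^{-1}=r^{-2}\theta^{-1}$ |
| sample polygon with $j\ge k+1$ sources, all data | $r^{-1}\sqrt n\,\tau^j\le\theta^j$ |
| sample polygon with $b'\ge1$ test and $v'$ data sources | $r^{-1-b'}\tau^{v'-b'}\le r^{-1-b'}\theta^{v'-b'}$ |

The inequalities use (5). In the last row we have $v'\ge b'$, because by (R1) no two test sources are adjacent in the polygon.

Thus a polygon with $b'$ test and $v'$ data sources has weight at most $\theta^{v'-b'}$, with an extra factor $r^{-1-b'}$ if $b'\ge1$. At least one polygon has this extra factor. Using $r^{-1}\le\theta^2$, we get
$$\|K_\Gamma\|_W\le r^{\chi-1-b}\,\theta^{\sigma+v-b}\le\theta^{\,2(2-\chi)+\sigma+(b-1)+(v-1)}.$$
The last exponent vanishes only for leading diagrams. Otherwise it is at least $\max(1,b+v-2)\ge(b+v)/3$. ∎

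### 7.3 A Near-Identity Operator

Let $\mathcal P$ be the space of polynomials on $\mathcal H$ of degree at most $D=\lfloor r^\delta\rfloor$. Give it the inner product $\langle p,q\rangle=(p(\partial)q)(0)$. Thus $\langle B,\lambda^{\otimes j}\rangle$ has squared norm $j!\|B\|^2$ for symmetric $B$. Define $\|p\|_W=\|p\circ W\|$. By (5), $\|p\|\le\|p\|_W$.

Define $\Psi:\mathcal P\to\mathcal P$ by
$$(\Psi p)(\lambda)=\Big[p(\partial_y)\big|_{y=0}\exp\big(\langle y,\lambda\rangle+R(y,\lambda)\big)\Big]_{\le D},$$
where the bracket discards terms of degree above $D$. We take $\delta=\varepsilon/(18(k+1)(k+2))$, so that $D^{k+2}\le\theta^{-1/6}$.

**Lemma 7.4.** *For large $r$, the operator norm of $\Psi-\mathrm{Id}$ with respect to $\|\cdot\|_W$ is at most $1/2$. The same holds if $R$ is restricted to any subset of its diagrams.*

*Proof.* A term $\langle\lambda^{\otimes v},Ky^{\otimes b}\rangle$ of $\exp R$ annihilates polynomials of degree below $b$. For $j\ge b$ it sends $\langle B,\lambda^{\otimes j}\rangle$ to
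$$\frac{j!}{(j-b)!}\big\langle(K\otimes\mathrm{Id})B,\ \lambda^{\otimes(j-b+v)}\big\rangle.$$
If both degrees are at most $D$, this multiplies the squared norm by at most
$$\frac{j!}{(j-b)!}\cdot\frac{(j-b+v)!}{(j-b)!}\,\|K\|_{\mathrm{op}}^2\le D^{b+v}\|K\|_{\mathrm{op}}^2.$$
Different degrees have orthogonal images. After conjugating by $W$, the operator norm of this term is therefore at most $D^{(b+v)/2}\|K\|_W$.

This bound is multiplicative over products of terms, and diagrams with $b>D$ or $v>D$ do not contribute. Hence the norm of $\Psi-\mathrm{Id}$ is at most
$$\exp\Big(\sum_{\Gamma:\ b,v\le D}D^{(b+v)/2}\|K_\Gamma\|_W\Big)-1.$$
There are at most $(u+1)(k+1)^u(2ku)^{ku/2}(2u)^u$ diagrams with $b+v=u$. By Lemma 7.3, the sum is at most
$$\sum_{u\ge2}\big((C_kD)^{k+2}\theta^{1/3}\big)^u=o(1).\qquad∎$$

For $p\in\mathcal P$, define $h_p={:}p(X){:}$. This is a function of the hidden variables.

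**Lemma 7.5.** $\mathbb Eh_p^2\le\frac32\|p\|_W^2$.

*Proof.* By Fact 5.1,
$$\mathbb E\big[{:}\exp\langle y,X\rangle{:}\ {:}\exp\langle\lambda,X\rangle{:}\big]=\exp\big(\langle y,\lambda\rangle+R_0(y,\lambda)\big),$$
where $R_0$ keeps the diagrams of $R$ in which every pair joins a test source to a data source. Let $\Psi_0$ be the corresponding operator on $\mathcal P$.

We have $\langle q,\Psi_0p\rangle=\mathbb E[h_ph_q]$, so $\Psi_0$ is self-adjoint for the unweighted inner product. Its spectral radius is at most $3/2$ by Lemma 7.4. Hence $\mathbb Eh_p^2\le\frac32\|p\|^2\le\frac32\|p\|_W^2$. ∎

### 7.4 Proof of Theorem 7.1

The expansion of Section 7.1 also gives $\mathbb E[x_LG(\lambda)]=Z(\lambda)c(\lambda)$. Here $c$ is the sum, with coefficients $1/v!$, over connected diagrams made of the $L$-gon of $x_L$ and $v\ge1$ data sources.

The letters of $x_L$ are distinct, so each of its sides is glued to a data side. We can therefore treat it as a test trace evaluated at the unit tensor $e_1\otimes\dots\otimes e_L$, with no factor $w_j$. Its weight in the proof of Lemma 7.3 is $r^{-1}\Lambda^{-L/4}$. Since $\chi\le2$, each diagram has $\|K_\Gamma\|_W\le rd^{-L/4}\theta^v$.

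Such a diagram has at most $2kv$ sides. Counting as before,
$$\|[c]_{\le D}\|_W\le rd^{-L/4}\sum_{v\ge1}\big((C_kD)^{k+2}\theta\big)^v\le rd^{-L/4}\theta^{1/2}.$$

Let $p=\Psi^{-1}[c]_{\le D}$ and $h=h_p$. By Lemmas 7.4 and 7.5,
$$(\mathbb Eh^2)^{1/2}\le3rd^{-L/4}\theta^{1/2}\le r^{1-\delta}d^{-L/4}.$$
By (4), the series $\mathbb E[(h-x_L)G(\lambda)]$ has no terms of degree at most $D$.

The double sum in (3) equals $\langle\varphi(t),X\rangle$ for a polynomial map $\varphi$ into $\mathcal H_1\oplus\dots\oplus\mathcal H_k$ with $\varphi(0)=0$. Thus $\exp\langle\lambda,X\rangle=G(\lambda+\varphi(t))$. This substitution cannot lower degrees, so $\mathbb E[(h-x_L)\exp\langle\lambda,X\rangle]$ also has no terms of degree at most $D$.

In other words, $\mathbb E[fx_L]=\mathbb E[fh]$ for every polynomial $f$ in $X$ of degree at most $D$. Cauchy–Schwarz completes the proof. ∎

## 8 A Matching Estimator

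**Theorem 8.1.** *Fix $\varepsilon\in(0,1)$ and $L\ge m\ge3$, with $L$ even if $m$ is even. Consider a Gaussian network with $r^{4/m+\varepsilon}\le d\le r^2$. Suppose the input is either*

* *(a) the exact order-$m$ cumulant tensor $\kappa$ of $z$, or*
* *(b) $n\ge r^\varepsilon\max\{r^{m-1},\,r^2(r/\sqrt d)^m\}$ samples.*

*Then some constant-degree polynomial $f$ in the input, computable in polynomial time, satisfies $\mathbb E(f-x_L)^2=O(r^{-\varepsilon})$.*

For $m=3$ we have $\kappa=8T$. This gives part 2 of Theorem 1.1, after discarding matrices if $d>r^2$.

**Corollary 8.2.** *In the setting of Theorem 1.2, a constant-degree polynomial in $n\ge r^\varepsilon n^*$ samples estimates $x_m$ with mean squared error $r^{-\Omega(1)}$.*

*Proof.* Since $\gamma m/2<2m/(m-1)\le3$, we have $n^*\ge r^{m-1}$ for large $r$. Apply Theorem 8.1(b), decreasing $\varepsilon$ if necessary. ∎

### 8.1 The Graph

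Let $M=\lceil L^2/\varepsilon\rceil$. Draw $M+1$ concentric *rings*. The outer $M$ rings have $2L$ vertices each, and the innermost has $L$.

Around each ring, join consecutive vertices alternately by $\lceil(m-1)/2\rceil$ and $\lfloor(m-1)/2\rfloor$ parallel edges. The parity assumption makes this possible on the innermost ring.

Each vertex gets one more half-edge. On the outer $M$ rings these point alternately outward and inward, and on the innermost ring they all point outward. Join the inward half-edges of each ring to the outward half-edges of the next, in cyclic order. The outward half-edges of the first ring remain as *legs* $1,\dots,L$.

The result is a connected, loopless, $m$-regular plane graph $\mathcal G=(V,E)$.

**Lemma 8.3.** *At least $m$ edges or legs leave any nonempty set $A\subseteq V$. If $A$ contains a ring, at least $L$ do.*

*Proof.* There are $L$ edge-disjoint paths from the legs to any ring, obtained by alternating inward steps with single clockwise steps. This proves the second claim, and also the first when $A$ contains a ring.

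Otherwise, each ring that meets $A$ supplies at least $2\lfloor(m-1)/2\rfloor$ leaving edges. Two such rings supply at least $m$. If $A$ lies in one ring, its $|A|$ radial half-edges also leave it. The total is then $m$ if $|A|=1$, and at least $2\lfloor(m-1)/2\rfloor+2\ge m$ if $|A|\ge2$. ∎

### 8.2 The Estimator

We place a tensor $\kappa^{(v)}$ at each vertex $v$. In case (a), let $\kappa^{(v)}=\kappa$. In case (b), give each vertex its own $\Omega(n)$ disjoint groups of $m$ samples $z^{(0)},\dots,z^{(m-1)}$. With $\zeta=e^{2\pi i/m}$, let $\kappa^{(v)}$ be the average over these groups of
$$\frac1m\Big(\sum_{u=0}^{m-1}\zeta^uz^{(u)}\Big)^{\otimes m}.\tag{6}$$

Choose disjoint sets $I_e\subset\{L+1,\dots,d\}$ of size $\Omega(d)$, one for each edge $e$. Label leg $i$ by the letter $i$, and label each edge $e$ by a letter $a_e\in I_e$. Set
$$f_0=r^{|V|-1}\operatorname*{avg}_{(a_e)}\ \prod_{v\in V}\kappa^{(v)}_{\text{letters at }v}.$$
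We will show that $\mathbb E|f_0-c_0x_L|^2=O(r^{-\varepsilon})$ for a positive integer $c_0$ that depends only on $\mathcal G$. The estimator is $f=\operatorname{Re}f_0/c_0$.

### 8.3 Proof of Theorem 8.1

**Expanding the estimator.** Each half-edge carries one matrix, with two index slots. We expand $f_0$ at every edge and every vertex.

At an edge $e$, split $\operatorname{avg}_{a\in I_e}Q_a\otimes Q_a$ into its mean and a centered part. The mean is the sum of the two gluings in (1).

At a vertex, expand (6) in the $g$'s by Fact 5.1. A partial pairing links the $m$ quadratic forms into cycles and paths. A cycle of length $j$ contributes $\sum_u\zeta^{uj}$, which is zero for $j<m$. So there are only two kinds of terms.

* A single cycle. These terms sum to $\kappa$, and they are the only terms in case (a).
* A union of $p_v\in\{1,\dots,m\}$ paths, whose $2p_v$ ends are contracted with an average of Wick polynomials in the $g$'s. We then call $v$ *split*, and *fully split* if $p_v=m$.

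This writes $f_0$ as a sum of $O(1)$ terms. Fix one of them. Let $H$ be the set of edges where the centered part was chosen, and let $F$ be the set of split vertices.

**The second moment of a term.** The term is a deterministic tensor contracted with independent random tensors, one for each leg, each edge of $H$ and each vertex of $F$. Their second-moment operators have norms $O(1/r)$, $O(1/(dr^2))$ and $O(1/n)$ respectively.

The index identifications link the slots into *strands*. There are $L+2|H|+\sum_{v\in F}p_v$ open strands, which end at the random tensors. Let $\ell$ be the number of closed strands. Each open strand contributes $r$ to the squared norm of the deterministic tensor, and each closed strand contributes $r^2$. Each edge outside $H$ contributes $r^{-2}$.

With $\beta=|E|-|V|+1$, the second moment of the term is therefore at most a constant times
$$r^{2(\ell-\beta)}\,(r^2/d)^{|H|}\prod_{v\in F}\frac{r^{p_v}}n.\tag{7}$$

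**Counting closed strands.** Let $H'$ consist of $H$ and all edges at fully split vertices. Closed strands avoid $H'$ and the legs. Let $\mathcal G-H'$ have $\nu$ components. For a component $A$, let $b(A)$ be the number of its half-edges that are legs or belong to $H'$. By Lemma 8.3, $b(A)\ge m$. Also
$$\sum_Ab(A)=2|H'|+L.\tag{8}$$

An isolated vertex carries no closed strand. Make any other component $A$ into a ribbon graph by concatenating the paths at its split vertices and forgetting these $b(A)$ half-edges. Every closed strand in $A$ is a face of this ribbon graph. A face that passes the position of a forgotten half-edge is not a closed strand. By Fact 5.2, $A$ thus carries at most $|E(A)|-|V(A)|+1$ closed strands. Summing over components gives
$$\ell-\beta\le\nu-1-|H'|.$$

Use this bound, (8) and $d\le r^2$ in (7). The result is at most
$$\frac{d^{L/2}}{r^2}\ \prod_A\big(r^2d^{-b(A)/2}\big)\ \prod_{v\in F}\frac{r^{p_v}}n.\tag{9}$$
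A fully split vertex is a component by itself, and we absorb its factor $r^m/n$ into the factor of that component. By the hypotheses on $d$ and $n$, every component factor is then at most $r^{-\varepsilon}$. Every other split vertex contributes at most $r^{m-1}/n\le r^{-\varepsilon}$.

**Fluctuating terms.** Suppose $H$ or $F$ is nonempty. There are two cases.

*Case 1: some component $A_0$, other than a fully split vertex, has $b(A_0)\ge L$.* Its factor times $d^{L/2}/r^2$ equals $d^{(L-b(A_0))/2}\le1$. If $\nu\ge2$ or $F\ne\emptyset$, the remaining factors give at most $r^{-\varepsilon}$. Otherwise $b(A_0)=L+2|H|\ge L+2$, and (9) is at most $1/d\le r^{-\varepsilon}$.

*Case 2: there is no such component.* Then $b(A)\le L$ for all $A$, and by Lemma 8.3 no component contains a ring. So every ring has an edge in $H'$, and (8) gives $\nu\ge2M/L\ge2L/\varepsilon$. Hence (9) is at most $r^{L-\varepsilon\nu}\le r^{-L}$.

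**Main terms.** Suppose $H=F=\emptyset$, so that $\ell\le\beta$. If $\ell<\beta$, then (7) is at most $r^{-2}$.

If $\ell=\beta$, the ribbon graph has $\beta+1$ faces. It is therefore embedded in the sphere, with all legs in one face. The term equals the trace of the product of $Q_1,\dots,Q_L$ in the order in which the legs occur around that face.

The legs attach to distinct vertices of a simple cycle, namely the first ring with one edge chosen from each parallel class. Join a point of the face to the legs by disjoint arcs inside the face. These arcs lie on one side of the cycle, so their cyclic order is $1,\dots,L$ up to reversal. The term is thus exactly $x_L$.

The plane drawing of $\mathcal G$ gives at least one such term. Their number $c_0$ does not depend on $r$ and can be found by enumeration. This proves the theorem. ∎

## 9 Identifiability from Linearly Many Matrices

It remains to show that the lower bound for tensor ring decomposition is not caused by missing information. Let $\mathcal S$ be the space of real symmetric $r\times r$ matrices.

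**Theorem 9.1.** *Let $r\ge2$ and $d\ge3r$. For Lebesgue-almost every $Q\in\mathcal S^d$, every $Q'\in\mathcal S^d$ with the same $(S,T)$ is gauge equivalent to $Q$.*

The theorem applies in particular to every smoothed network. By parameter counting, $d=\Omega(r)$ is necessary. Put $d_0=3r-1$, and let $F$ be the map $Q\mapsto(S,T)$ on $\mathcal S^{d_0}$.

**Lemma 9.2.** *At some point $Q$, the kernel of the differential of $F$ consists of the gauge directions $([A,Q_a])_a$ with $A$ antisymmetric.*

*Proof.* Take the matrices $E_i=e_ie_i^\top$ for $i\le r$, together with generic $Y_1,\dots,Y_{2r-1}\in\mathcal S$. For each $i\ne j$, the $2r-1$ distinct entries in rows $i$ and $j$ are then linearly independent functionals on the span of the $Y_l$. Let $(\Delta_i,\Gamma_l)$ be a variation of $(E_i,Y_l)$ in the kernel.

Varying $\operatorname{Tr}(E_iE_jY)$ for $i\ne j$ gives
$$\sum_qY_{jq}(\Delta_i)_{qj}+\sum_q(\Delta_j)_{iq}Y_{qi}=0$$
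for all $Y$ in the span. Comparing coefficients, $\Delta_i$ vanishes outside row and column $i$, and $(\Delta_i)_{ij}=-(\Delta_j)_{ij}$. Varying $\operatorname{Tr}E_i^2$ gives $(\Delta_i)_{ii}=0$. Thus $\Delta_i=[A,E_i]$ for the antisymmetric matrix with $A_{ji}=(\Delta_i)_{ji}$. Subtracting this gauge direction, we may assume that all $\Delta_i=0$.

Varying $\operatorname{Tr}(E_iY_lY_{l'})$ now gives
$$\langle\Gamma_le_i,Y_{l'}e_i\rangle+\langle Y_le_i,\Gamma_{l'}e_i\rangle=0.$$
The vectors $Y_le_i$ span $\mathbb R^r$, so $\Gamma_le_i=B_iY_le_i$ for an antisymmetric $B_i$ that does not depend on $l$. Symmetry of $\Gamma_l$ gives, for $i\ne j$ and all $Y$ in the span,
$$\sum_q(B_i)_{jq}Y_{qi}=\sum_q(B_j)_{iq}Y_{qj}.$$
Hence $(B_i)_{jq}=0$ for $q\ne j$. By antisymmetry $B_i=0$, so all $\Gamma_l=0$. ∎

For $Q\in\mathcal S^{d_0}$, define the linear map $\Phi_Q(Y)=(\operatorname{Tr}(Q_aQ_bY))_{a,b}$ on $\mathcal S$.

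**Lemma 9.3.** *For almost every $Q\in\mathcal S^{d_0}$, the map $\Phi_Q$ is injective and $F^{-1}(F(Q))$ is a finite union of gauge orbits.*

*Proof.* Injectivity means that the matrices $Q_aQ_b+Q_bQ_a$ span $\mathcal S$. This holds if $Q_a=u_au_a^\top$ for $a\le r$, where the $u_a$ form a basis with no two vectors orthogonal. So it holds almost everywhere. When it holds, the stabilizer of $Q$ is $\{\pm\mathrm{Id}\}$ and the orbit has dimension $\binom r2$.

Let $\rho=d_0\dim\mathcal S-\binom r2$, and let $\pi$ list generators of the polynomial $O(r)$-invariants. The map $\pi$ separates orbits because $O(r)$ is compact, and $F=\bar F\circ\pi$ for a polynomial map $\bar F$.

The differential of $\pi$ has rank at most $\rho$, so its image is a semialgebraic set of dimension at most $\rho$. The values over which $\bar F$ has an infinite fibre in this image therefore form a semialgebraic set of dimension at most $\rho-1$ [BCR98]. By Lemma 9.2, the differential of $F$ has rank at least $\rho$ almost everywhere. So the preimage of that set under $F$ has measure zero. ∎

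*Proof of Theorem 9.1.* Fix the first $d_0$ matrices $Q$ as in Lemma 9.3, and pick a representative $Q'$ of each orbit in the fibre. Let $\mathcal Y(Q')$ be the semialgebraic set of $Y\in\mathcal S$ for which some $Y'$ makes $(Q,Y)$ and $(Q',Y')$ have the same $(S,T)$.

Suppose $\mathcal Y(Q')$ has positive measure. Then it spans $\mathcal S$, so the image of $\Phi_Q$ lies in the image of $\Phi_{Q'}$. By dimension, $\Phi_{Q'}$ is injective with the same image. Hence $Y'=J(Y)$ for the linear bijection $J=\Phi_{Q'}^{-1}\Phi_Q$. The polynomial identities
$$\operatorname{Tr}J(Y)^2=\operatorname{Tr}Y^2,\qquad\operatorname{Tr}J(Y)^3=\operatorname{Tr}Y^3,\qquad\operatorname{Tr}(Q'_aJ(Y))=\operatorname{Tr}(Q_aY)$$
hold on a set of positive measure, and so hold for all $Y$.

The first identity says that $J$ is an isometry. The third then gives $Q'_a=J(Q_a)$. Differentiating the second gives $J(Y^2)=J(Y)^2$. Every linear bijection of $\mathcal S$ that preserves squares is conjugation by an orthogonal matrix [FK94]. So $(Q',Y')$ is gauge equivalent to $(Q,Y)$.

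Almost every $Y=Q_{3r}$ avoids those of the finitely many sets $\mathcal Y(Q')$ that have measure zero. The first $3r$ matrices are therefore determined up to gauge symmetry. Injectivity of $\Phi_Q$ determines the rest. ∎
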